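# Limits of Sufficient Dimension Reduction for the Conditional Quantiles of Stationary Functional Data

Claude

*Autonomous unpublished manuscript*

**Abstract:** Sufficient dimension reduction for a conditional quantile replaces a curve by finitely many inner products with square-integrable functions. We ask whether such a reduction exists when the response and the curve are jointly stationary, a natural idealization of a resting-state scan. Let $V$ be the variogram of the curve, and assume a Lipschitz link, a regular conditional density at the quantile, and a mild support condition. We prove that if $\int_0\{hV(h)\}^{-1/2}dh$ diverges, only a constant quantile admits a reduction. This covers all curves at least as regular in mean square as Brownian motion. The test is sharp: under every nondecreasing variogram bound for which the integral converges, we construct a Gaussian model with a nontrivial reduction. If the curve has mean-square smoothness $\alpha>1/2$ and the quantile changes with the observation window, an approximate reduction of large norm $\Lambda$ has error at least of order $\Lambda^{-2/(2\alpha-1)}$. This exponent is optimal, and it limits the accuracy of the regularized estimator of Christou, Solea, Wang and Song.

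*Key words and phrases:* conditional quantiles, dimension reduction, functional data analysis, lower bounds, stationary processes.

## 1. Introduction

Functional data analysis often relates a scalar outcome to a signal recorded over a time window. In growth studies or stimulus experiments, the origin of the window has a meaning. In resting-state functional magnetic resonance imaging (fMRI), it is simply the moment at which recording began. It is then natural to suppose that a later start would leave the joint distribution of the outcome and the signal unchanged. We call this *joint stationarity*.

Sufficient dimension reduction was brought to functional predictors by Ferré and Yao (2003), and Li and Song (2022) formulated it through bounded finite rank operators. Reductions that target one conditional quantile were studied for vector predictors by Luo, Li and Yin (2014) and Christou (2020). Christou, Solea, Wang and Song (preprint; henceforth CSWS) joined these lines of work. They defined the $\tau$th functional central quantile subspace ($\tau$-FCQS), gave convergence rates for an estimator of it, and applied it to resting-state fMRI. Optimal rates are known for functional linear regression (Hall and Horowitz, 2007), functional linear quantile regression (Kato, 2012), and functional sliced inverse regression (Chen, Tian, Huang, Lin and Liu, 2023). These functional results all take the index functions to lie in the space of the curves.

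That requirement can fail. Hsing and Ren (2009) allowed unbounded indices, and Kneip and Liebl (2020) showed that the best reconstruction of a partly observed curve generally has no square-integrable kernel. Closest to our problem is best linear unbiased estimation of the mean of a stationary process. Grenander (1950) found atoms at the ends of the window for Ornstein–Uhlenbeck noise, and Dette, Pepelyshev and Zhigljavsky (2016) found boundary terms for many other kernels. The general Gaussian theory of finite windows rests on the work of Krein and de Branges; see Dym and McKean (1970). These results on boundary terms are linear and use second moments only. We know of no criterion for the existence of a nonlinear reduction under joint stationarity, nor of a sharp variogram criterion in the linear case.

We give such a criterion, for Lipschitz links and under the density and support conditions stated below. First, we prove an inequality between the norm of a reduction and its error. It implies that a nonconstant quantile has no exact reduction when $\int_0\{hV(h)\}^{-1/2}dh=\infty$, and it bounds the error of the CSWS estimator from below when the quantile changes with the window. Neither Gaussianity nor a linearity condition is used. Second, we construct Gaussian examples showing that the integral test and the resulting error exponent are optimal.

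Sections 2 and 3 set up stationary curves and dimension reduction. Section 4 gives the lower bounds, Section 5 the examples, and Section 6 the implications for resting-state data. All proofs are in the Supplementary Material at the end of the paper.

## 2. Basics on stationary curves

Let $Y$ be a real response, and let $X=\{X(t):t\in\mathbb R\}$ be a measurable $\mathbb R^p$-valued process with $E|X(0)|^2<\infty$.

**Assumption 1.** For every $t$, the pair $(Y,X(t+\cdot))$ has the same distribution as $(Y,X(\cdot))$.

This is stronger than stationarity of $X$ alone, which places no restriction on the regression. It holds when $X$ is stationary given the characteristics of a subject, $Y$ among them.

Fix $T>0$ and let $\mathscr H=L^2([0,T];\mathbb R^p)$. The window starting at $t$ is $X_t=\{X(t+s):0\le s\le T\}\in\mathscr H$, and $X_0$ is the observed predictor. For a fixed integer $r\ge1$, put $h_0=T/(r+1)$ and
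$$
V(h)=E\Big|\sum_{i=0}^r(-1)^i\binom riX(ih)\Big|^2,\qquad J(u)=\int_u^{h_0}\frac{dh}{\sqrt{hV(h)}},\tag{2.1}
$$
with $1/0=\infty$, and $J(u)=0$ for $u\ge h_0$. For $r=1$, $V$ is the variogram. We say that $X$ has *smoothness* $\alpha$ if $V(h)=O(h^{2\alpha})$ as $h\downarrow0$ for some $r$.

**Assumption 2.** For some $t$, the support of $(X_0,X_t)$ in $\mathscr H\times\mathscr H$ is the product of the two marginal supports.

This holds if $X$ contains independent additive stationary Gaussian noise whose components are independent and have spectral measures with nonzero absolutely continuous parts. Indeed, the Fourier transform of a nonzero function on $[0,2T]$ vanishes only on a null set. The noise therefore has an injective covariance operator on $L^2([0,2T];\mathbb R^p)$, and $(X_0,X_T)$ has full support.

We write $\|U\|_2=(E|U|^2)^{1/2}$. Positive constants $c,C$ may change from line to line, and $\asymp$ denotes bounds in both directions up to constants.

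## 3. Basics on sufficient dimension reduction

Fix $\tau\in(0,1)$. Let $F(y\mid X_0)$ be the conditional distribution function of $Y$, and let $Q_t=Q_\tau(Y\mid X_t)$. By Assumption 1, $Q_t=q(X_t)$ for a single measurable function $q$.

CSWS assume that $Y\perp\!\!\!\perp Q_0\mid LX_0$ for a bounded linear operator $L:\mathscr H\to\mathbb R^d$. Given $(Q_0,LX_0)$, the law of $Y$ is a mixture of laws with $\tau$th quantile $Q_0$, so it has that quantile too. Their model is therefore equivalent to
$$
Q_0=g(LX_0),\qquad LX_0=(\langle\beta_1,X_0\rangle,\ldots,\langle\beta_d,X_0\rangle),\quad\beta_j\in\mathscr H,\tag{3.1}
$$
for a measurable link $g$. The $\tau$-FCQS is the smallest possible span of the $\beta_j$. We consider Lipschitz links and measure the size of a reduction by
$$
\Lambda(g,L)=\operatorname{Lip}(g)\Big(\sum_{j=1}^d\|\beta_j\|_{\mathscr H}^2\Big)^{1/2}.
$$

**Assumption 3.** $EQ_0^2<\infty$, and there are $M\ge1$ and a measurable $w:\mathscr H\to[1/M,M]$ such that, almost surely,
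$$
|F(Q_0+y\mid X_0)-\tau-w(X_0)y|\le My^2\qquad\text{for all }y\in\mathbb R.
$$

The inequality holds if the conditional density is uniformly Lipschitz in $y$ and bounded away from zero at the quantile. The density may depend on the whole curve in any measurable way.

**Definition 1.** The quantile is *window-dependent* if $P(Q_t\ne Q_0)>0$ for some $t$.

A quantile that is not window-dependent takes exactly the same value on every scan of a subject.

## 4. The $\tau$th functional central quantile subspace under stationarity

### 4.1 The edges of the window

For $0<h<T$, let $\mathcal G_h$ and $\mathcal G_h'$ be the $\sigma$-fields generated by the restrictions of $X_0$ to $[h,T]$ and $[0,T-h]$. The contribution of the edges to the quantile is the nondecreasing function
$$
\Delta(h)=E\operatorname{Var}(Q_0\mid\mathcal G_h)+E\operatorname{Var}(Q_0\mid\mathcal G'_h).
$$
The first theorem says that $\Delta$ cannot be small. It assumes no index model.

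**Theorem 1.** *Under Assumptions 1 and 3, a window-dependent quantile satisfies*
$$
I:=\int_0^T\frac{h}{\Delta(h)}\,dh<\infty.
$$

The windows $X_0$ and $X_h$ overlap on $[h,T]$, so a difference between $Q_0$ and $Q_h$ must come from their edges. If the edges mattered too little, the quantile could not move as the window slides. The integral arises because the contributions of the edges at different scales are orthogonal.

### 4.2 Population Level

A square-integrable index has little weight near the edges, and a regular curve can be extrapolated there from the interior. Comparing these facts with Theorem 1 gives the main inequality.

**Theorem 2.** *Let Assumptions 1 and 3 hold, and let the quantile be window-dependent. For every $d$, every bounded linear $L:\mathscr H\to\mathbb R^d$ and every Lipschitz $g$, the error $e=\|g(LX_0)-Q_0\|_2$ satisfies*
$$
J\big(4\sqrt{2I}\,e\big)\le8\sqrt I\,\Lambda(g,L).\tag{4.1}
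$$
*In particular, if $X$ has smoothness $\alpha>1/2$, then*
$$
e\ge c\{1+\Lambda(g,L)\}^{-2/(2\alpha-1)},\tag{4.2}
$$
*where $c>0$ does not depend on $d$, $L$ or $g$.*

**Corollary 1.** *Let Assumptions 1–3 hold, and suppose that $J(0)=\infty$. If (3.1) holds with a Lipschitz link, then $Q_0$ is almost surely constant, so the $\tau$-FCQS is $\{0\}$.*

The condition $J(0)=\infty$ holds whenever $V(h)=O\{h\log^2(1/h)\}$. This includes Ornstein–Uhlenbeck regularity and all mean-square differentiable curves. Rougher curves can admit a reduction, as Section 5 shows, but not for a whole interval of window lengths.

**Proposition 1.** *Let Assumption 1 hold. Suppose that, for every $T$ in an open interval, Assumptions 2 and 3 hold and (3.1) holds with a Lipschitz link, where $d$, $L$, $g$, $w$ and $M$ may depend on $T$. Then $Q_0$ is almost surely constant for every such $T$.*

**Remark 1.** Theorems 1 and 2 and Corollary 1 also hold with $Q_t$ replaced by $E\{\psi(Y)\mid X_t\}$, where $E\psi(Y)^2<\infty$. Assumption 3 is then unnecessary; see the end of Section S1. Taking indicators for $\psi$ covers the initial reduction used by CSWS. Under Assumptions 1 and 2 and $J(0)=\infty$, if $Y\perp\!\!\!\perp X_0\mid LX_0$ and each $z\mapsto P(Y\le y\mid LX_0=z)$ is Lipschitz, then $Y$ is independent of $X_0$.

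### 4.3 Sample Level

The estimated directions of CSWS have the form $\widehat v_j=(\widehat\Sigma_{XX}+\epsilon_n\mathrm{Id})^{-1/2}\widehat\eta_j$. Here $\widehat\Sigma_{XX}$ is the sample covariance operator and $\|\widehat\eta_j\|_{\mathscr H}=1$. Under their model, their Theorem 5 bounds the error of the sufficient predictors by
$$
O_p(n^{-1/2}\epsilon_n^{-5/2})+O(\epsilon_n^{1/2}),\qquad n^{-1/5}\ll\epsilon_n\ll1.\tag{4.3}
$$
The best order in (4.3) is $n^{-1/12}$, attained at $\epsilon_n=n^{-1/6}$. One might hope to escape Corollary 1 by allowing unbounded indices while keeping this rate. For smooth curves this is impossible.

Write $\widehat Lx=(\langle\widehat v_j,x\rangle)_{j\le d}$. Norms below are taken over a new curve, given the sample.

**Corollary 2.** *Let the conditions of Theorem 2 hold with smoothness $\alpha>1/2$. Fix $d$ and $\ell$, and let $\epsilon_n\le1$. For every sample and every fitted link $\widehat g$ with $\operatorname{Lip}(\widehat g)\le\ell$,*
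$$
\|\widehat g(\widehat LX_0)-Q_0\|_2\ge c\,\epsilon_n^{1/(2\alpha-1)}.
$$
*If $Q_0=g(Z)$ for a Lipschitz $g$ and any $\mathbb R^d$-valued measurable function $Z$ of $X_0$, a bound of the same order holds for $\|\widehat LX_0-Z\|_2$.*

Throughout the range of $\epsilon_n$ in (4.3), the error is thus of larger order than $n^{-1/(10\alpha-5)}$. For $\alpha>3/2$ and $\epsilon_n=n^{-1/6}$, it is of larger order than (4.3). If $X$ has every smoothness $\alpha$, the error decays more slowly than every positive power of $\epsilon_n$.

## 5. Sharpness

The integral test in Corollary 1 cannot be weakened.

**Theorem 3.** *Fix $T$ and $r$. Let $W:(0,1]\to(0,\infty)$ be nondecreasing, with $\int_0^1\{hW(h)\}^{-1/2}dh<\infty$. There is a jointly Gaussian pair $(Y,X)$ with $p=1$ that satisfies Assumptions 1–3 and $V\le W$ on $(0,1]$, and for which*
$$
Y=\langle\beta,X_0\rangle+\varepsilon,\qquad\beta\in\mathscr H.
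$$
*Here $\varepsilon$ is independent of $X_0$, and both terms have positive variance. Hence the $\tau$-FCQS is $\operatorname{span}\{\beta\}$ for every $\tau$.*

Under Assumptions 1–3, a nondecreasing bound $V\le W$ therefore excludes all nontrivial Lipschitz reductions *if and only if* $\int_0^1\{hW(h)\}^{-1/2}dh=\infty$. For $W(h)=h^{2\alpha}$, this means $\alpha\ge1/2$. For $W(h)\asymp h\log^\gamma(1/h)$ near zero, it means $\gamma\le2$.

The exponent in (4.2) is also optimal.

**Theorem 4.** *For every $T>0$, $\alpha>1/2$ and $\eta>0$, there is a jointly Gaussian pair of smoothness $\alpha$ that satisfies Assumptions 1–3, has a window-dependent quantile, and obeys*
$$
\inf_{u\in\mathbb R,\ \|\beta\|_{\mathscr H}\le\Lambda}\|u+\langle\beta,X_0\rangle-Q_0\|_2=O\big(\Lambda^{-2/(2\alpha-1)+\eta}\big),\qquad\Lambda\to\infty.
$$

The examples use three classical tools. These are canonical products over a perturbed lattice (Levinson, 1940), an interpolation argument of the kind used for indeterminate moment problems (see Borichev and Sodin, 1998), and the extension theorem of Krein (1940).

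**Remark 2.** The results also apply to best linear unbiased estimation of a mean. Let $K$ be a continuous stationary covariance whose spectral measure has a nonzero absolutely continuous part. If $\int_0[h\{K(0)-K(h)\}]^{-1/2}dh$ diverges at zero, then
$$
\int_0^TK(t-s)\beta(s)\,ds=1,\qquad0\le t\le T,
$$
has no solution in $L^2[0,T]$. To see this, take $X=Y+G$, with $Y$ standard normal and $G$ an independent centered Gaussian process with covariance $K$. A solution would give the nonconstant regression $E(Y\mid X_0)=\langle\beta,X_0\rangle/(1+\int\beta)$, contrary to Remark 1. The process $X-Y$ built in the proof of Theorem 3, before rescaling, shows that this test is sharp too.

## 6. Application to resting-state data

Suppose that a clinical score and the regional signals of a resting-state scan satisfy Assumptions 1–3, and that the signals are mean-square differentiable. By Corollary 1, no nonconstant conditional quantile of the score is a Lipschitz function of finitely many $L^2$ indices. Estimated directions must then be read as approximations, with the cost given by Theorem 2 when the quantile is window-dependent. We have not tested the assumptions on the ADHD-200 data analyzed by CSWS. Effects tied to the start of the scan would violate Assumption 1.

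The inner product also matters. CSWS allow general Hilbert spaces of functions, whereas our statements concern $L^2$. If $Y$ is Gaussian and $X-Y$ is independent Gaussian noise with covariance $e^{-|t|}$, the formula of Grenander (1950) shows that every conditional quantile is affine in $X(0)+X(T)+\int_0^TX(t)\,dt$. In this example, adding point masses at the two edges to the inner product restores a one-dimensional reduction.

## Supplementary Material

### S1. Proof of Theorem 1

As $h\downarrow0$, both $\mathcal G_h$ and $\mathcal G'_h$ increase to $\sigma(X_0)$, so $\Delta(h)\to0$.

Equip $L^2(P)$ with the equivalent inner product $\langle U,U'\rangle_w=E\{w(X_0)UU'\}$. Let $\Pi_h$ and $\Pi'_h$ be the corresponding orthogonal projections onto $L^2(\mathcal G_h)$ and $L^2(\mathcal G'_h)$. Put $A_h=\Pi_hQ_0$ and $B_h=\Pi'_hQ_0$. Comparison with the ordinary conditional expectations gives
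$$
\begin{aligned}
\|A_h-Q_0\|_w^2+\|B_h-Q_0\|_w^2&\le M\Delta(h),\\
\|A_h-Q_0\|_2^2+\|B_h-Q_0\|_2^2&\le M^2\Delta(h).
\end{aligned}\tag{S.1}
$$
The variable $B_h$ is a function of $\{X(s):0\le s\le T-h\}$. Let $B_h^+$ be the same function of $\{X(h+s):0\le s\le T-h\}$. It is $\mathcal G_h$-measurable.

*Step 1: $A_h$ and $B_h^+$ agree to second order.* Since $E\{w(X_0)(A_h-Q_0)\mid\mathcal G_h\}=0$, Assumption 3 gives
$$
E\,|P(Y\le A_h\mid\mathcal G_h)-\tau|\le M\|A_h-Q_0\|_2^2.
$$
The same argument applies to $B_h$ and $\mathcal G_h'$. Shifting time by $h$ turns its conclusion into
$$
E\,|P(Y\le B_h^+\mid\mathcal G_h)-\tau|\le M\|B_h-Q_0\|_2^2.
$$
The sign of $A_h-B_h^+$ is $\mathcal G_h$-measurable, and $F$ is monotone. Hence
$$
\begin{aligned}
E\,|F(A_h\mid X_0)-F(B_h^+\mid X_0)|
&=E\,|P(Y\le A_h\mid\mathcal G_h)-P(Y\le B_h^+\mid\mathcal G_h)|\\
&\le M^3\Delta(h).
\end{aligned}
$$
Let $D=\min\{|A_h-B_h^+|,1/(4M^2)\}$. Apply Assumption 3 at $A_h$ and at the point a distance $D$ from $A_h$ toward $B_h^+$. By monotonicity,
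$$
\begin{aligned}
|F(A_h\mid X_0)-F(B_h^+\mid X_0)|
&\ge D/M-M(A_h-Q_0)^2-M(|A_h-Q_0|+D)^2\\
&\ge D/(2M)-3M(A_h-Q_0)^2.
\end{aligned}
$$
Taking expectations yields
$$
E\min(1,|A_h-B_h^+|)\le C\Delta(h).\tag{S.2}
$$

*Step 2: a test variable.* Let $\phi=\arctan$ and $\gamma(t)=E\{\phi(Q_0)\phi(Q_t)\}$, an even function. The map $t\mapsto X_t$ is almost surely continuous in $\mathscr H$, and all $X_t$ have the same law. Approximating $\phi\circ q$ in $L^2$ of that law by bounded continuous functions shows that $\gamma$ is continuous.

By window dependence, $\kappa:=\gamma(0)-\gamma(t_0)>0$ for some $t_0>0$. The bounded variable $\zeta=\int_0^{t_0}\phi(Q_s)\,ds$ satisfies
$$
E[\{\phi(Q_h)-\phi(Q_0)\}\zeta]=\int_{-h}^0\gamma-\int_{t_0-h}^{t_0}\gamma=\kappa h+o(h).\tag{S.3}
$$
Split the difference on the left as
$$
\{\phi(Q_h)-\phi(B_h^+)\}+\{\phi(B_h^+)-\phi(A_h)\}+\{\phi(A_h)-\phi(Q_0)\}.
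$$
By (S.2), the middle term contributes $O\{\Delta(h)\}$. By stationarity, the first contributes $E[\{\phi(Q_0)-\phi(B_h)\}\zeta_h]$, where $\zeta_h=\int_{-h}^{t_0-h}\phi(Q_s)\,ds$. Since $|\zeta_h-\zeta|\le\pi h$, replacing $\zeta_h$ by $\zeta$ costs $O\{h\Delta(h)^{1/2}\}=o(h)$.

Now expand $\phi(A_h)$ and $\phi(B_h)$ around $Q_0$, using (S.1) and the boundedness of $\phi''$. With the bounded variable $\xi=\phi'(Q_0)\zeta/w(X_0)$, which does not depend on $h$, (S.3) becomes
$$
\langle A_h-B_h,\xi\rangle_w=\kappa h+o(h)+O\{\Delta(h)\}.\tag{S.4}
$$

*Step 3: orthogonality across scales.* Let $h_k=2^{-k}T$ for $k\ge1$, and put
$$
z_k=\|(\Pi_{h_{k+1}}-\Pi_{h_k})\xi\|_w+\|(\Pi'_{h_{k+1}}-\Pi'_{h_k})\xi\|_w.
$$
The operators $\Pi_{h_{k+1}}-\Pi_{h_k}$ are mutually orthogonal projections, and so are their primed versions. Thus $\sum_kz_k^2<\infty$.

Moreover, $A_{h_{k+1}}-A_{h_k}$ lies in the range of $\Pi_{h_{k+1}}-\Pi_{h_k}$, and its $w$-norm is at most $\|Q_0-A_{h_k}\|_w$. The analogous statement holds for $B$. Subtracting (S.4) at $h_{k+1}$ from (S.4) at $h_k$ therefore gives, for all large $k$,
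$$
\kappa h_k/4\le C\Delta(h_k)+\{M\Delta(h_k)\}^{1/2}z_k.
$$
One of the two terms on the right is at least $\kappa h_k/8$. In either case, $\Delta(h_k)>0$ and
$$
h_k^2/\Delta(h_k)\le C(h_k+z_k^2).
$$
The right side is summable. Since $\Delta$ is nondecreasing, $I<\infty$. $\square$

For Remark 1, take $w=1$. The tower property and stationarity give $A_h=E\{\psi(Y)\mid\mathcal G_h\}=B_h^+$, so (S.2) is immediate. Steps 2 and 3 and Section S2 are unchanged.

### S2. Proofs of Theorem 2 and Corollaries 1 and 2

Write $LX_0=\int_0^T\beta(s)X(s)\,ds$, where $\beta(s)$ is a $d\times p$ matrix with Frobenius norm $|\beta(s)|$. For $h\le h_0$, set
$$
Z_h=LX_0-\int_0^h\beta(s)\sum_{i=0}^r(-1)^i\binom riX(s+ih)\,ds.
$$
The term $i=0$ cancels the part of $LX_0$ over $[0,h]$, and the other terms involve only $[h,T]$. Hence $Z_h$ is $\mathcal G_h$-measurable. By Minkowski's inequality,
$$
\|Z_h-LX_0\|_2\le V(h)^{1/2}\int_0^h|\beta(s)|\,ds.
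$$
The mirror construction, with $X(s-ih)$ for $s\in[T-h,T]$, gives a $\mathcal G'_h$-measurable vector. Applying $g$ to these two vectors gives approximations of $Q_0$, and hence
$$
\Delta(h)^{1/2}\le2e+h\,m(h)V(h)^{1/2},\tag{S.5}
$$
where
$$
m(h)=\frac{\operatorname{Lip}(g)}h\int_0^h\{|\beta(s)|+|\beta(T-s)|\}\,ds.
$$
Hardy's inequality gives $\|m\|_{L^2(0,T)}\le4\Lambda(g,L)$.

Since $\Delta$ is nondecreasing, $I\ge h^2/\{2\Delta(h)\}$. For $h\ge4\sqrt{2I}\,e$, it follows that $2e\le\Delta(h)^{1/2}/2$. For such $h\in(0,h_0]$, (S.5) yields
$$
\{hV(h)\}^{-1/2}\le2m(h)\{h/\Delta(h)\}^{1/2}.
$$
Integration and the Cauchy–Schwarz inequality prove (4.1).

If $V(h)\le Ch^{2\alpha}$ with $\alpha>1/2$, then $J(u)\ge cu^{1/2-\alpha}-C$ for all $u>0$. This gives (4.2). $\square$

For Corollary 1, we have $e=0$ and $J(0)=\infty$, so (4.1) fails and the quantile cannot be window-dependent. The continuous function $g(Lx)-g(Lx')$ therefore vanishes on the support of $(X_0,X_t)$ for every $t$. By Assumption 2, $g\circ L$ is constant on the support of $X_0$. $\square$

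For Corollary 2, $\widehat\Sigma_{XX}$ is positive semi-definite, so $\|\widehat v_j\|_{\mathscr H}\le\epsilon_n^{-1/2}$. Hence $\Lambda(\widehat g,\widehat L)\le\ell(d/\epsilon_n)^{1/2}$, and (4.2) gives the first claim. For the second, take $\widehat g=g$ and use $\|g(\widehat LX_0)-Q_0\|_2\le\operatorname{Lip}(g)\|\widehat LX_0-Z\|_2$. $\square$

### S3. Proof of Proposition 1

Write $Q_t^T$ to show the window length. With the check loss $\rho_\tau(u)=u(\tau-1\{u<0\})$, put
$$
R(T)=E\{\rho_\tau(Y-Q_0^T)-\rho_\tau(Y)\}.
$$
Assumption 3 implies $|F(Q_0+y\mid X_0)-\tau|\le2M|y|$. Thus every square-integrable function $U$ of the window $[0,T]$ satisfies
$$
0\le E\{\rho_\tau(Y-U)-\rho_\tau(Y-Q_0^T)\}=E\int_{Q_0^T}^U\{F(y\mid X_0)-\tau\}\,dy\le M\|U-Q_0^T\|_2^2.
$$
Because $w>0$, the first inequality is strict unless $U=Q_0^T$ almost surely. In particular, $R$ is nonincreasing. Taking $U=g\{\int_0^{T-h}\beta(s)X(s)\,ds\}$ gives
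$$
0\le R(T-h)-R(T)\le Ch\int_{T-h}^T|\beta(s)|^2\,ds=o(h).\tag{S.6}
$$

Let $E_j$ be the set of $T$ such that $R(T-h)-R(T)\le h$ whenever $0<h\le1/j$ and $T-h$ lies in the given interval. By (S.6), these sets cover the interval. By Baire's theorem, each subinterval contains an open interval $\mathcal I$ in which some $E_j$ is dense. We may take $\mathcal I$ to be shorter than $1/j$.

For $s<t$ in $\mathcal I$, let $T\downarrow t$ along $E_j$ in the inequality $R(s)-R(t)\le R(s)-R(T)\le T-s$. This shows that $R$ is Lipschitz on $\mathcal I$. By (S.6), it is constant there.

If $T$ and $T+h$ lie in $\mathcal I$, with $h>0$, then $Q_0^T$ and $Q_h^T$ are functions of the window $[0,T+h]$ that both attain $R(T+h)$. They are therefore equal. By stationarity, $Q_t^T=Q_0^T$ for all $t$, and Assumption 2 makes $Q_0^T$ constant as in Corollary 1.

This holds for a dense set of lengths. A constant that minimizes the risk for one window also minimizes it for every shorter window. Uniqueness of the minimizer completes the proof. $\square$

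### S4. Two lemmas

After shifting and rescaling time, we take the window to be $[-\pi,\pi]$. We use Krein's (1940) theorem in the following form. If $K$ is continuous, real and even on $[-2\pi,2\pi]$, and $K(t-s)$ is a nonnegative definite kernel on $[-\pi,\pi]$, then $K$ extends to a continuous stationary covariance on $\mathbb R$.

**Lemma S1.** *Let $S$ be an even entire function, real on $\mathbb R$, with $S(0)=1$. Suppose that its zeros are simple and equal to $\pm\omega_k$, where $0<\omega_1<\omega_2<\cdots$ and $\omega_k\asymp k$. Suppose also that $|zS(z)|e^{-\pi|\operatorname{Im}z|}\to\infty$ uniformly along a sequence of circles $|z|=R_n\to\infty$. Let $m_k>0$ satisfy*
$$
\sum_km_k<\infty,\qquad\sum_k\frac1{m_kk^4S'(\omega_k)^2}<\infty.\tag{S.7}
$$
*Then there are independent centered Gaussian $Y$, $G$ and $N$ with the following properties. The variance of $Y$ is $1/2$, the processes $G$ and $N$ are stationary, and $N$ has a constant positive spectral density on $[-1,1]$. The process $X=Y+G+N$ satisfies Assumptions 1 and 2, and*
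$$
\operatorname{Cov}\{X(s),X(t)\}=1+\sum_km_k\cos\{\omega_k(t-s)\},\qquad s,t\in[-\pi,\pi].\tag{S.8}
$$

*Proof.* Let $\mu$ be a finite real measure on $[-\pi,\pi]$, and put $\widehat\mu(z)=\int e^{izt}\,d\mu(t)$. Integrate $\widehat\mu(z)/\{zS(z)(z-x)\}$ over the given circles. The integrals tend to zero, so the residue theorem gives
$$
\widehat\mu(x)=S(x)\widehat\mu(0)+\lim_{n\to\infty}\sum_{S(\omega)=0,\ |\omega|<R_n}\frac{xS(x)}{\omega S'(\omega)(x-\omega)}\,\widehat\mu(\omega).
$$
Uniformly in $x\in[-1,1]$, the coefficients at $\pm\omega_k$ are $O\{k^{-2}|S'(\omega_k)|^{-1}\}$. Also, $|\widehat\mu(-\omega_k)|=|\widehat\mu(\omega_k)|$. By (S.7) and the Cauchy–Schwarz inequality, there is a constant $C_0$, independent of $\mu$, such that
$$
\sup_{|x|\le1}|\widehat\mu(x)|^2\le C_0\Big\{|\widehat\mu(0)|^2+\sum_km_k|\widehat\mu(\omega_k)|^2\Big\}.
$$
Define
$$
K_G(t)=\frac12+\sum_km_k\cos(\omega_kt)-\frac{\sin t}{2C_0t}.
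$$
Then
$$
\iint K_G(t-s)\,d\mu(s)\,d\mu(t)=\frac12|\widehat\mu(0)|^2+\sum_km_k|\widehat\mu(\omega_k)|^2-\frac1{4C_0}\int_{-1}^1|\widehat\mu(x)|^2dx\ge0.
$$
Let the covariance of $G$ be a Krein extension of $K_G$ from $[-2\pi,2\pi]$, and let $N$ have covariance $\sin t/(2C_0t)$. Both processes are mean-square continuous and so have measurable versions. Equation (S.8) and Assumption 1 follow at once. Assumption 2 follows from the presence of $N$, as explained in Section 2. $\square$

For $0<\delta<1$, the product and reflection formulas for the gamma function give
$$
P_\delta(z):=\prod_{k\ge1}\Big\{1-\frac{z^2}{(k-\delta)^2}\Big\}=\frac{\Gamma(1-\delta)^2\,\Gamma(z+\delta)}{\pi\,\Gamma(z+1-\delta)}\sin\pi(z+\delta).
$$
By Stirling's formula, uniformly for $\delta$ in compact subsets of $(0,1)$,
$$
|P_\delta(z)|\asymp|z|^{2\delta-1}|\sin\pi(z+\delta)|,\qquad\operatorname{Re}z\ge0,\ |z|\ge1.\tag{S.9}
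$$
On the right half of the circle $|z|=n-\delta+1/2$, with $n\ge2$, the point $z+\delta$ is at distance at least $1/2$ from the integers. There,
$$
|\sin\pi(z+\delta)|\ge ce^{\pi|\operatorname{Im}z|}.\tag{S.10}
$$

**Lemma S2.** *Let $\delta_k\in[3/16,5/16]$ satisfy $|\delta_k-\delta_n|\le|\log(k/n)|$ for all $k,n\ge1$. Put*
$$
\omega_k=k-\delta_k,\qquad S(z)=\prod_{k\ge1}\Big(1-\frac{z^2}{\omega_k^2}\Big),\qquad b_n=\exp\Big(2\sum_{k\le n}\frac{\delta_k}k\Big).
$$
*Uniformly for large $n$ and for $z$ with $\operatorname{Re}z\ge0$ and $\big||z|-\omega_n\big|\le3/4$,*
$$
|S(z)|\asymp\frac{b_n}n|\sin\pi(z+\delta_n)|.\tag{S.11}
$$

*Proof.* We compare $S$ with $P_{\delta_n}$, whose $n$th factor is the same. For $k\ne n$, put $y_k=k-\delta_n$ and $t_k=\delta_n-\delta_k$. The ratio of the $k$th factors is
$$
\Big(1+\frac{t_k}{y_k-z}\Big)\Big(1+\frac{t_k}{y_k+z}\Big)\Big(1+\frac{t_k}{y_k}\Big)^{-2}.
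$$
Here $|t_k|\le1/8$ and $|y_k\pm z|\ge|k-n|-3/4\ge|k-n|/4$. The logarithm of the modulus of this ratio is therefore
$$
t_k\operatorname{Re}u_k+O\{(k-n)^{-2}+k^{-2}\},\qquad u_k=\frac1{y_k-z}+\frac1{y_k+z}-\frac2{y_k}=\frac{2z^2}{y_k(y_k^2-z^2)}.
$$
The remainders sum to $O(1)$. We sum the main terms over three ranges.

For $k>2n$, we have $u_k=O(n^2/k^3)$, and the sum is $O(1)$. For $n/2\le k\le2n$, we have $t_k=O(|k-n|/n)$ and $u_k=O(1/|k-n|)$, and the sum is again $O(1)$. For $k<n/2$, we have $u_k=-2/k+O(k^{-2}+n^{-1})$, and the sum is $\log b_n-2\delta_n\log n+O(1)$.

Hence $|S(z)|\asymp b_nn^{-2\delta_n}|P_{\delta_n}(z)|$, and (S.9) finishes the proof. $\square$

### S5. Proof of Theorem 3

*Step 1: regularizing $W$.* Put $a_l=\{2^lW(2^{-l})\}^{-1/2}$ for $l\ge0$. The integral of $\{hW(h)\}^{-1/2}$ over $[2^{-l-1},2^{-l}]$ is at least $a_l/2$, so $\sum_la_l<\infty$. For $x>0$, define
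$$
a(x)=\sum_{l\ge0}\frac{a_l}{\cosh\{\frac14\log(x/2^l)\}},\qquad\theta(x)=\frac{xa'(x)}{a(x)}.
$$
Termwise differentiation gives $|\theta(x)|\le1/4$ and $|x\theta'(x)|\le1/8$. In particular,
$$
a(x)/a(x')\le\max(x/x',x'/x)^{1/4}.\tag{S.12}
$$
The function $a$ is bounded, $a(2^l)\ge a_l$, and $\int_0^\infty a(x)\,dx/x<\infty$. By (S.12), $\sum_ka(k)/k<\infty$.

*Step 2: the index.* Apply Lemma S2 with $\delta_k=\{1+\theta(k)\}/4$. The derivative of $\theta(x)/x$ is $O(x^{-2})$, so $\sum_{k\le n}\theta(k)/k=\log a(n)+O(1)$. Therefore
$$
b_n^2\asymp na(n),\qquad cn^{3/8}\le b_n\le Cn^{1/2}.
$$
The regions in Lemma S2 cover the right half-plane outside a bounded set, and $S$ is even. From (S.11) we obtain
$$
|S(z)|\le Ce^{\pi|\operatorname{Im}z|},\qquad\int_{\mathbb R}S^2\le C+C\sum_n\frac{a(n)}n<\infty,\qquad S'(\omega_k)^2\asymp\frac{a(k)}k.
$$
By the Paley–Wiener theorem, $S(z)=\int_{-\pi}^\pi\beta_0(t)e^{izt}\,dt$ for a real even $\beta_0\in L^2[-\pi,\pi]$. Since $b_n\to\infty$, (S.10) and (S.11) verify the circle condition of Lemma S1 with $R_n=\omega_n+1/2$.

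*Step 3: the process.* Set $m_k=\{ka(k)\}^{-2}$. By (S.12), $m_k=O(k^{-3/2})$. The terms of the second series in (S.7) are of order $a(k)/k$. Lemma S1 thus provides a pair $(Y,X)$.

For $h\le1$ and $x=1/h$, (S.8) and (S.12) give
$$
\begin{aligned}
E\{X(h)-X(0)\}^2&\le C\sum_km_k\min(1,k^2h^2)\\
&\le\frac C{a(x)^2}\Big\{x^{-2}\sum_{k\le x}(x/k)^{1/2}+\sum_{k>x}k^{-2}(k/x)^{1/2}\Big\}\le\frac{Ch}{a(1/h)^2}.
\end{aligned}
$$
For general $r$, $V$ is at most $4^{r-1}$ times the variogram. By (S.12), rescaling time to a window of length $T$ changes only the constant in this bound.

For $2^{-l}\le h\le2^{1-l}$, the bound is at most $C2^{-l}a_l^{-2}=CW(2^{-l})\le CW(h)$. Multiplying $X$ by a small constant at the end therefore gives $V\le W$.

*Step 4: the regression.* Since $S(0)=1$ and $S(\omega_k)=0$, (S.8) gives
$$
\operatorname{Cov}\{\langle\beta_0,X_0\rangle,X(t)\}=S(0)+\sum_km_kS(\omega_k)\cos(\omega_kt)=1
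$$
throughout the window. Consequently, $\operatorname{Var}\langle\beta_0,X_0\rangle=\int\beta_0=1$. Also, $\operatorname{Cov}\{Y,X(t)\}=1/2$.

It follows that $\varepsilon=Y-\langle\beta_0,X_0\rangle/2$ is uncorrelated with the window, and hence independent of it. Its variance is $1/2-1/4=1/4$. Assumption 3 holds because $\varepsilon$ is Gaussian. Take $\beta=\beta_0/2$. The covariance operator of $X_0$ is injective, so the $\tau$-FCQS is $\operatorname{span}\{\beta\}$. $\square$

### S6. Proof of Theorem 4

Choose $\alpha'\in(\alpha,\alpha+1)$ that is not an even integer. Write $\alpha'/2=j+\delta$, with an integer $j\ge0$ and $0<\delta<1$. Let $S$ be $P_\delta$ multiplied by an even polynomial of degree $2j$ that equals one at zero and has simple real zeros, distinct from those of $P_\delta$.

Let $\pm\omega_k$ be the zeros of $S$. By (S.9),
$$
|S(z)|\le C(1+|z|)^{\alpha'-1}e^{\pi|\operatorname{Im}z|},\qquad|S'(\omega_k)|\asymp k^{\alpha'-1}.
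$$
Cauchy's estimate gives $|S'(x)|\le C(1+|x|)^{\alpha'-1}$ on $\mathbb R$. The circle condition of Lemma S1 follows from (S.9) and (S.10).

Take $m_k=k^{-1-2\alpha}$. Condition (S.7) holds because $\alpha'>\alpha$, so Lemma S1 provides a pair $(Y,X)$. For $r>\alpha$ and small $h$,
$$
V(h)=\sum_km_k|1-e^{i\omega_kh}|^{2r}\le Ch^{2\alpha}.
$$

Let $\chi$ be smooth, real, even and supported in $[-\pi,\pi]$, with integral one. For $0<h\le1/2$, put
$$
S_h(z)=S\{(1-h)z\}\,\widehat\chi(hz).
$$
This function has exponential type at most $\pi$, decays rapidly on $\mathbb R$, and satisfies $S_h(0)=1$. It is thus the Fourier transform of a real even $\beta_h\in L^2[-\pi,\pi]$. Since $\alpha'>1/2$,
$$
\|\beta_h\|_{\mathscr H}^2\le C\int(1+|x|)^{2\alpha'-2}|\widehat\chi(hx)|^2dx\le Ch^{1-2\alpha'}.\tag{S.13}
$$
As $S(\omega_k)=0$, the mean value theorem gives $|S_h(\omega_k)|\le Chk^{\alpha'}|\widehat\chi(h\omega_k)|$. Therefore
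$$
e_h^2:=\sum_km_kS_h(\omega_k)^2\le Ch^{2-2(\alpha'-\alpha)}.\tag{S.14}
$$

Put $U_h=\langle\beta_h,X_0\rangle$. By (S.8),
$$
\|U_h-U_{h'}\|_2^2=\sum_km_k\{S_h(\omega_k)-S_{h'}(\omega_k)\}^2.
$$
Hence $U_h$ converges in $L^2$ as $h\downarrow0$ to a variable $U$, and $\|U_h-U\|_2=e_h$. Passing to the limit with (S.8) gives $\operatorname{Var}U=1$ and $\operatorname{Cov}\{U,X(t)\}=1$ on the window.

As in Section S5, $Y=U/2+\varepsilon$, with $\varepsilon\sim N(0,1/4)$ independent of $X_0$. Thus Assumption 3 holds, and $Q_0$ equals $U/2$ plus a constant. Keeping only the contribution of $N$ and letting $h\downarrow0$ gives
$$
\|Q_t-Q_0\|_2^2\ge c\int_{-1}^1S(x)^2|e^{ixt}-1|^2dx>0,\qquad t\ne0.
$$
The quantile is therefore window-dependent.

For large $\Lambda$, (S.13) allows us to choose $h\asymp\Lambda^{-2/(2\alpha'-1)}$ with $\|\beta_h/2\|_{\mathscr H}\le\Lambda$. By (S.14), the index $\beta_h/2$ has error
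$$
e_h/2\le C\Lambda^{-2(1-\alpha'+\alpha)/(2\alpha'-1)}.
$$
Taking $\alpha'$ sufficiently close to $\alpha$ proves the theorem. $\square$

## References

Borichev, A., and Sodin, M. (1998). The Hamburger moment problem and weighted polynomial approximation on discrete subsets of the real line. *Journal d'Analyse Mathématique* **76**, 219–264.

Chen, R., Tian, S., Huang, D., Lin, Q., and Liu, J. S. (2023). On the optimality of functional sliced inverse regression. arXiv:2307.02777.

Christou, E. (2020). Central quantile subspace. *Statistics and Computing* **30**, 677–695.

Christou, E., Solea, E., Wang, S., and Song, J. (preprint). Sufficient dimension reduction for the conditional quantiles of functional data. *Statistica Sinica*, SS-2024-0211. doi:10.5705/ss.202024.0211.

Dette, H., Pepelyshev, A., and Zhigljavsky, A. (2016). Best linear unbiased estimators in continuous time regression models. arXiv:1611.09804.

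Dym, H., and McKean, H. P. (1970). Application of de Branges spaces of integral functions to the prediction of stationary Gaussian processes. *Illinois Journal of Mathematics* **14**, 299–343.

Ferré, L., and Yao, A. F. (2003). Functional sliced inverse regression analysis. *Statistics* **37**, 475–488.

Grenander, U. (1950). Stochastic processes and statistical inference. *Arkiv för Matematik* **1**, 195–277.

Hall, P., and Horowitz, J. L. (2007). Methodology and convergence rates for functional linear regression. *The Annals of Statistics* **35**, 70–91.

Hsing, T., and Ren, H. (2009). An RKHS formulation of the inverse regression dimension-reduction problem. *The Annals of Statistics* **37**, 726–755.

Kato, K. (2012). Estimation in functional linear quantile regression. *The Annals of Statistics* **40**, 3108–3136.

Kneip, A., and Liebl, D. (2020). On the optimal reconstruction of partially observed functional data. *The Annals of Statistics* **48**, 1692–1717.

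Krein, M. G. (1940). Sur le problème du prolongement des fonctions hermitiennes positives et continues. *Doklady Akademii Nauk SSSR* **26**, 17–22.

Levinson, N. (1940). *Gap and Density Theorems*. American Mathematical Society.

Li, B., and Song, J. (2022). Dimension reduction for functional data based on weak conditional moments. *The Annals of Statistics* **50**, 107–128.

Luo, W., Li, B., and Yin, X. (2014). On efficient dimension reduction with respect to a statistical functional of interest. *The Annals of Statistics* **42**, 382–412.
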